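# Removing the Spectral Bias of Wide ReLU Networks on Every Dataset with a Sparse Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods fit the eigen-directions of the Neural Tangent Kernel (NTK) at very different speeds. Preconditioning with the inverse kernel matrix equalizes these speeds, but computing that inverse already solves the regression problem. We show that no such computation is needed. For any $n$ points in any dimension, we build a sparse graph preconditioner in nearly linear time, without evaluating the kernel. With it, stochastic gradient descent on a wide ReLU network reaches the usual NTK solution in $O(\log^6 n)$ epochs per digit of accuracy, however ill-conditioned the kernel matrix is. This is optimal up to logarithmic factors. The same construction solves NTK and Laplace kernel systems in time nearly linear in the size of the matrix. It also characterizes the tail of the NTK spectrum on arbitrary data.

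## 1 Introduction

A wide network trained by gradient descent (GD) performs kernel regression with its NTK (Jacot et al., 2018; Arora et al., 2019). The time needed to fit an eigenvector of the kernel matrix $K$ grows as the inverse of its eigenvalue. This *spectral bias* makes fine detail expensive to learn (Basri et al., 2019).

Geifman, Barzilai, Basri and Galun (2024) showed that the bias can be controlled. They multiply the residual by an $n\times n$ matrix $S$ before backpropagation, and prove that training is then governed by $KS$ while the final predictor is unchanged. Their $S$ is built from the top $q$ eigenvectors of $K$. A small $q$ leaves the bias among the remaining directions intact, and $q=n$ costs $O(n^3)$ operations. Near-linear preconditioners are known in numerical analysis, but their guarantees assume evenly spread points and degrade exponentially with the dimension. This leaves a basic question open:

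<p align="center"><i>Can the spectral bias be removed on every dataset, at about the cost of reading the data?</i></p>

We prove that for ReLU networks in the kernel regime it can. Write $r_i$ for the residual at $x_i$. We add to the squared loss a weighted sum of terms $(r_i-r_j)^2$, over pairs of points that collide under a multiscale hash. Stochastic gradient descent (SGD) on this loss then fits every eigen-direction within polylogarithmically many epochs. The rate does not depend on the dimension, the distribution or the separation of the points.

Our contributions are as follows:

1. We construct a sparse preconditioner with $\operatorname{tr}(KS)/\lambda_{\min}(KS)\le n\operatorname{polylog}n$ for every dataset. No matrix $S$ achieves less than $n$ (Section 3).
2. We show that on every dataset the tail of the NTK spectrum is given by the $q$-median cost of the points, up to doubling $q$ and a factor $\sqrt{\log q}$ (Section 3).
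3. We prove that wide deep ReLU networks reach the NTK solution after $\tilde O(n)$ single-sample backpropagations. For two-layer networks on random data, this many steps fit the labels at nearly linear width (Section 4.2).
4. We solve kernel systems, and apply any fixed power of $K$, in $\tilde O(n^2+nd)$ operations. For the Laplace kernel in fixed dimension the cost is $\tilde O(n)$ (Section 4.3).

## 2 Preliminaries and Background

Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, with $n\ge3$, consist of distinct points and have diameter at most $4$. Put $\Phi=4/\min_{i\ne j}|x_i-x_j|$. We identify vectors in $\mathbb R^n$ with functions on $X$, and write $\|z\|_K^2=z^TKz$. Kernel matrices are not normalized by $n$.

Constants $c,C>0$ may change from line to line. They depend only on the exponent $\nu$ defined below and on the network depth. The notation $\tilde O$ hides powers of $\log(n\Phi/\epsilon)$, where $\epsilon$ is the accuracy. Running times count arithmetic operations, and we assume that an upper bound on $\Phi$ is known.

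**The NTK.** Let
$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi},$$
and let $\Sigma_l$ be the $l$-fold composition of $\kappa_1$. For unit vectors with inner product $t$, the NTK of a ReLU network with $L$ hidden layers is
$$\Theta_L(t)=\sum_{l=1}^{L+1}\Sigma_{l-1}(t)\prod_{l'=l}^{L}\kappa_0(\Sigma_{l'-1}(t)).\tag{1}$$
A two-layer network with fixed output weights and trained, zero-initialized biases has the NTK $(1+t)\kappa_0(t)$.

**The cost of SGD.** In the kernel regime, a stochastic step changes the coefficients $z\in\mathbb R^n$ of the predictor by
$$z_{t+1}=z_t-\eta_t\,v_tv_t^T(Kz_t-y),\tag{2}$$
where the pairs $(\eta_t,v_t)$ are i.i.d. Plain SGD takes $v_t$ to be a coordinate vector. If $S'=\mathbb E\,\eta_tv_tv_t^T$ is proportional to $S$, then (2) is a stochastic version of preconditioning by $S$. Its speed is governed by
$$\chi(K,S)=\frac{\operatorname{tr}(KS)}{\lambda_{\min}(KS)}\ \ge\ n.$$

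Indeed, steps that never increase $\|z_t-K^{-1}y\|_K$ must have $\eta_tv_t^TKv_t\le2$, so $\operatorname{tr}(KS')\le2$. The mean error evolves by $I-S'K$, and its slowest component retains a fraction at least $1-2/\chi$ per step. Thus $\Omega(\chi)$ steps are necessary.

For the NTK, testing $K$ on the closest pair gives $\lambda_{\min}(K)\le C/\Phi$, so $\chi(K,I)\ge cn\Phi$. On $n$ random points of a circle, plain SGD therefore needs order $n^2$ epochs.

## 3 Graph Preconditioners for Rough Kernels

The results of this section use only two properties of the kernel. Networks enter in Section 4. Let $G_\lambda$ be the Gaussian kernel matrix, with entries $\exp(-\lambda|x_i-x_j|^2)$.

**Definition 3.1 (Rough kernel).** Let $0<\nu<1$ and $A\ge1$. A symmetric matrix $K$ is *$(\nu,A)$-rough* on $X$ if

- (R1) $K_{ii}\le A$ and $K_{ii}+K_{jj}-2K_{ij}\le A|x_i-x_j|^{2\nu}$ for all $i,j$;
- (R2) $AK\succeq\int_1^\infty\lambda^{-1-\nu}G_\lambda\,d\lambda$.

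**Lemma 3.2.** *The following kernels are rough, with $A$ independent of $n$, $d$ and $X$:*

1. *$\Theta_L$ for $L\ge2$, and $(1+t)\kappa_0(t)$, on the unit sphere, with $\nu=1/2$.*
2. *The Matérn kernel of order $\nu<1$, which for $\nu=1/2$ is the Laplace kernel $e^{-|x-x'|}$.*

**Definition 3.3 (Graph preconditioner).** A *graph preconditioner* is a sum $S=\sum_e\omega_ev_ev_e^T$ with positive weights $\omega_e$ and two kinds of terms. A *vertex* has $v_e=\mathbf e_i$ and length $\ell_e=1$. An *edge* has $v_e=\mathbf e_i-\mathbf e_j$ and length $\ell_e=|x_i-x_j|^{2\nu}$. The *stretch* of $S$ is $\operatorname{st}(S)=\sum_e\omega_e\ell_e$.

By (R1), $v_e^TKv_e\le A\ell_e$, and so $\operatorname{tr}(KS)\le A\operatorname{st}(S)$. Our task is to find a graph of small stretch that dominates $K^{-1}$.

> **Algorithm 1.** Set $k=\lceil5\log n\rceil$, $\kappa=10(k+1)\sqrt k$, $J=\lceil\log_2(\kappa\Phi)\rceil$ and $\rho_j=2^{2-j}$.
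>
> 1. Draw $B\in\mathbb R^{k\times d}$ with i.i.d. standard Gaussian entries.
> 2. Draw $\xi$ uniformly from $[0,1)^k$. Start with all $n$ vertices, each of weight $1$.
> 3. For each level $j=1,\dots,J$ and each $s=0,\dots,k$, partition $X$ into cells according to the value of
> $$\Big\lfloor\frac{2Bx}{\kappa\rho_j}+\xi+\frac{s}{k+1}\mathbf 1\Big\rfloor\in\mathbb Z^k.$$
> In each cell, choose a uniformly random pivot. Join it to every other point of the cell by an edge of weight $\rho_j^{-2\nu}$.
> 4. Run steps 2–3 independently $\lceil\log_2 2n\rceil$ times, and return the result of smallest stretch.

The algorithm takes $\tilde O(nd)$ operations and returns $\tilde O(n)$ terms.

**Theorem 3.4.** *With probability at least $1-1/n$, the output of Algorithm 1 satisfies*
$$\operatorname{st}(S)\le Cn\log^{3+3\nu}n\qquad\text{and}\qquad K^{-1}\preceq CA\,(\log^{1+\nu}n)\,S$$
*for all $(\nu,A)$-rough matrices $K$ simultaneously. Here $C$ depends only on $\nu$. In particular,*
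$$\chi(K,S)\le CA^2\,n\log^{4+4\nu}n.$$

We sketch the argument, which is given in full in Appendix A. The quantity $y^TK^{-1}y$ is the least squared RKHS norm of an interpolant of $y$, so we must build a cheap interpolant. The classical method glues local averages of $y$ with smooth partitions of unity, at a price exponential in $d$.

We use a different partition of unity: add Gaussian noise to $x$, move to the nearest data point, and record its cell. The probability of each outcome is a quadratic form $\langle\varphi(x),1_\Omega\varphi(x)\rangle$, where $\varphi(x)$ is the square root of the noise density. A quadratic form $\langle\varphi(x),H\varphi(x)\rangle$ has Gaussian RKHS norm at most the Hilbert–Schmidt norm of $H$. The projection $1_\Omega$ has infinite rank. On the data, however, it can be replaced with negligible error by a projection whose rank is at most the number of points in the cell. The cost of a cell is thus its cardinality, and the dimension never appears.

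**The range of $\nu$.** The theorem cannot extend to $\nu>1$. Take $n$ equally spaced points on the circle and a kernel with Fourier coefficients of order $(1+|q|)^{-1-2\nu}$. Then $\operatorname{tr}K^{-1}\ge cn^{1+2\nu}$, and $v_e^TKv_e\ge cn^{-2}$ for every term. If a graph preconditioner is scaled so that $\lambda_{\min}(KS)=1$, then $2\sum_e\omega_e\ge\operatorname{tr}S\ge\operatorname{tr}K^{-1}$. Hence $\chi(K,S)\ge cn^{2\nu-1}$.

**The spectrum on arbitrary data.** Theorem 3.4 also lets us measure the bias that it removes. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$, and let
$$\operatorname{cost}_q=\min_{Z\subset X,\ |Z|=q}\ \sum_{x\in X}\operatorname{dist}(x,Z)^{2\nu}.$$
For the NTK this is the $q$-median cost.

**Theorem 3.5.** *For every $(\nu,A)$-rough $K$ and $1\le q\le n/2$,*
$$\frac{\operatorname{cost}_{2q}}{CA\log^\nu(2q)}\ \le\ \sum_{i>q}\lambda_i\ \le\ A\operatorname{cost}_q.$$

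Lemma 3.2 and Theorem 3.5 are proved in Appendix B.

It follows that a preconditioner which changes only the top $q$ eigenvalues of the NTK has $\chi\ge c\,\Phi\operatorname{cost}_{2q}/\sqrt{\log2q}$. On evenly spread points of a $D$-dimensional sphere, this means at least order $(n/q)^{1/D}/\sqrt{\log 2q}$ epochs. To match Theorem 3.4, such a method needs $n/\operatorname{polylog}n$ eigenvectors.

## 4 Provable Graph Based Preconditioning for Neural Networks

We now apply the preconditioner to training. In Sections 4.1 and 4.2 the inputs are unit vectors, $|y_i|\le1$, and $S$ is the output of a successful run of Algorithm 1 with $\nu=1/2$.

### 4.1 Preconditioned Stochastic Gradient Descent

Let $r_t=f(X,w_t)-y$ be the residual of a network $f$. At each step we draw a term $e$ with probability $\omega_e\ell_e/\operatorname{st}(S)$ and set
$$w_{t+1}=w_t-\frac{\eta}{\ell_e}\,\nabla_wf(X,w_t)^Tv_ev_e^Tr_t.\tag{3}$$
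A vertex gives an ordinary SGD step. An edge gives a gradient step on $(r_i-r_j)^2/(2|x_i-x_j|)$, which costs two backpropagations. In expectation, (3) is the update of Geifman et al. (2024) with preconditioner $S$.

Its kernel counterpart is (2) with $z_0=0$, $v_t=v_e$ and $\eta_t=1/(A\ell_e)$. The following lemma, valid for every $\nu$, is the randomized Kaczmarz argument of Strohmer & Vershynin (2009).

**Lemma 4.1.** *Suppose $K\succ0$ satisfies (R1) and $K^{-1}\preceq PS$. Let $z^*=K^{-1}y$. Then $\|z_t-z^*\|_K$ never increases, and*
$$\mathbb E\|z_t-z^*\|_K^2\le\Big(1-\frac1{AP\operatorname{st}(S)}\Big)^t\|z^*\|_K^2.$$

*Proof.* Let $r=K(z_t-z^*)$. Since $v_e^TKv_e\le A\ell_e$, a step lowers $\|z_t-z^*\|_K^2$ by at least $(v_e^Tr)^2/(A\ell_e)$. The mean of this quantity is $r^TSr/(A\operatorname{st}(S))$, and $P\,r^TSr\ge r^TK^{-1}r=\|z_t-z^*\|_K^2$. ∎

### 4.2 Convergence Analysis

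Consider the network
$$h_0=x,\qquad h_l=\sqrt{2/m}\;\operatorname{ReLU}(W_lh_{l-1})\in\mathbb R^m\quad(1\le l\le L),\qquad F(x,w)=W_{L+1}h_L.$$
All weights are initialized as i.i.d. $\mathcal N(0,1)$, and all are trained. We center the output by setting $f(x,w)=F(x,w)-F(x,w_0)$.

Let $\hat f(x)=\sum_i(K^{-1}y)_i\,\Theta_L(\langle x,x_i\rangle)$. This is the predictor that ordinary GD reaches at infinite width and time.

**Theorem 4.2.** *Let $L\ge2$, let $x_0$ be a unit test point, and let $\epsilon,\delta\in(0,1/2)$. Run (3) with $\eta=1/A$ for*
$$T=\Big\lceil Cn\log^6n\cdot\log\frac{n\Phi}{\epsilon\delta}\Big\rceil\tag{4}$$
*steps. If $m\ge(n\Phi/\epsilon\delta)^{C}$, then with probability at least $1-\delta$,*
$$|f(x_i,w_T)-\hat f(x_i)|\le\epsilon\qquad\text{for all }0\le i\le n.$$

Any method must read all $n$ labels, so (4) is optimal up to logarithms. The proof in Appendix C couples the network to the iteration of Lemma 4.1.

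At such large widths, one backpropagation may cost more than inverting $K$. We therefore also prove a result for small networks, where the inversion would dominate. Let
$$f(x,w)=\alpha\sqrt{2/m}\sum_{p=1}^ma_p\big[\operatorname{ReLU}(\langle u_p,x\rangle+b_p)-\operatorname{ReLU}(\langle u_p^0,x\rangle)\big].$$
The signs $a_p=\pm1$ are fixed, and $(u_p,b_p)$ is trained from $(u_p^0,0)$, where $u_p^0\sim\mathcal N(0,I)$. The multiplier $\alpha$ keeps the network in the kernel regime (Chizat et al., 2019). Let $\operatorname{cut}(S)$ be the largest total weight of edges separated by a hyperplane through the origin. It is always at most $\Phi\operatorname{st}(S)$.

**Theorem 4.3.** *Suppose that*
$$m\ge C\big(\operatorname{st}(S)+\operatorname{cut}(S)\big)\log^{3/2}n\,\log(n/\delta),\qquad\alpha\ge m\,(n\Phi/\delta)^C.$$
*Run (3) with $\eta=1/(2A\alpha^2)$ for the number of steps in (4). With probability at least $1-\delta$, $|f(x_i,w_T)-y_i|\le\epsilon$ for all $1\le i\le n$.*

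*If the inputs are i.i.d. uniform on the sphere and $d\ge3$, then $\Phi\le Cn$ and $\operatorname{cut}(S)=\tilde O(nd)$ with probability at least $0.9$.*

For such inputs, width $\tilde O(nd)$ suffices. The whole procedure, including the construction of $S$, then takes $\tilde O(n^2d^2)$ operations.

### 4.3 An Algorithm for Modified Spectrum Kernels

Geifman et al. (2024) compute a modified kernel matrix $g(K)$ by diagonalizing $K$. For resolvents and powers, running (2) directly on the matrix avoids this.

**Theorem 4.4.** *Fix $\nu$, $A$ and $\theta\in\mathbb R$. Let $K$ be $(\nu,A)$-rough on a set $X$ of diameter at most $2$, and let $\gamma\ge0$. The vectors $(K+\gamma I)^{-1}y$ and $K^\theta y$ can be computed to relative error $\epsilon$ with an expected number of operations that is*

1. *$\tilde O(n^2+nd)$, given $X$ and $K$;*
2. *$\tilde O(n)$, given only $X$, if $K$ is a Laplace or Matérn ($\nu<1$) matrix and $d$ is fixed.*

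The proof is in Appendix D. In part 1 the hidden factors do not depend on $d$, and in neither part do they depend on $\gamma$.

On the sphere, the Laplace kernel and $\Theta_L$ have the same RKHS (Chen & Xu, 2021; Bietti & Bach, 2021). The inverse Laplace matrix therefore gives full-batch preconditioned GD a bounded condition number on every dataset. Part 2 applies it in nearly linear time.

## 5 Related Works

The spectrum of the ReLU NTK under the uniform distribution was determined by Basri et al. (2019) and Bietti & Bach (2021). Barzilai & Shamir (2024) bound the eigenvalues of a kernel matrix in terms of those of its integral operator. Karhadkar et al. (2024) bound the smallest NTK eigenvalue on arbitrary spherical data through the separation of the points. Takhanov (2026) compares spectral and metric notions of intrinsic dimension. Theorem 3.5 covers every tail sum, with constants independent of the dimension and the data.

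Several methods reduce spectral bias using the kernel itself. Ma & Belkin (2017) and Geifman et al. (2024) rescale its leading eigenvalues. Zhang et al. (2019) and Riedl et al. (2026) analyze second-order methods, and van den Brand et al. (2021) implement a Gauss–Newton step for two-layer networks in $\tilde O(mnd+n^3)$ time. Yang & Li (2024) obtain sharp generalization rates with a preconditioner. Yu et al. (2023) tune the bias with a Sobolev loss defined through a quadrature rule. Our loss is also of Sobolev type, but needs no quadrature.

For kernel systems, Dereziński et al. (2025) achieve $\tilde O(n^2+d_\gamma^\omega)$, where $d_\gamma$ is the effective dimension and $\omega$ is the matrix multiplication exponent. This becomes $n^\omega$ as $\gamma\to0$. Schäfer et al. (2021) obtain near-linear time for Green's functions of elliptic operators, on evenly spread points in fixed dimension. To our knowledge, neither bound in Theorem 4.4 was known for arbitrary point sets.

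Our proof borrows several ideas. Pairing low stretch with Kaczmarz steps is the strategy of the Laplacian solver of Kelner et al. (2013). Multilevel preconditioning goes back to Bramble et al. (1990), and extension through random partitions to Lee & Naor (2005). Algorithm 1 combines the hashing of Datar et al. (2004) with the shifted grids of Chan (1998), and the harmonic sum in its analysis follows Fakcharoenphol et al. (2004). Our rank bound is a localized form of the inequality $M\circ M\succeq\frac1n\mathbf 1\mathbf 1^T$ for correlation matrices $M$, due to Vybíral (2020).

## 6 Conclusion

In the kernel regime, the spectral bias of ReLU networks can be removed on every dataset, up to logarithmic factors, by a sparse change to the loss. The change depends only on the geometry of the inputs and preserves the final predictor. Our results do not cover feature learning or smooth activations, and the example in Section 3 shows that pairwise differences cannot suffice for smoother kernels. We have not optimized the logarithmic factors or tested the method empirically.

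## A Proof of Theorem 3.4

### A.1 The cells

For a unit vector $v$,
$$\Pr(\|Bv\|_\infty<1/2)\le0.4^k,\qquad\Pr(\|Bv\|_\infty>2\sqrt k)\le2ke^{-2k}.$$
A union bound shows that, with probability at least $1-1/(2n)$,
$$\tfrac12|x-x'|\le\|B(x-x')\|_\infty\le2\sqrt k\,|x-x'|\qquad\text{for all }x,x'\in X.\tag{5}$$
Fix such a $B$.

For $1\le j\le J$, let $\mathcal C_j$ be the family of cells of all $k+1$ partitions at level $j$. Let $\mathcal C_0=\{X\}$. For $j>J$, let $\mathcal C_j$ consist of the singletons.

**Lemma A.1.** *For every $j\ge0$:*

1. *Each point lies in at most $k+1$ cells of $\mathcal C_j$, and each cell has diameter at most $\kappa\rho_j$.*
2. *Each $x\in X$ has a* home cell *$Q_j(x)\in\mathcal C_j$ that contains every point of $X$ within distance $\rho_j$ of $x$.*
3. *For $1\le j\le J$, a given partition at level $j$ separates $x$ from $x'$ with probability at most $|x-x'|/\rho_j$.*

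*Proof.* The case $j=0$ is immediate. So is the case $j>J$, because then $\rho_j<4/\Phi$. Let $1\le j\le J$.

Points in one cell satisfy $\|B(x-x')\|_\infty\le\kappa\rho_j/2$, so (5) gives part 1.

Under the map $x\mapsto2Bx/(\kappa\rho_j)$, the data points within distance $\rho_j$ of $x$ land in a box of side $8\sqrt k/\kappa<1/(k+1)$. In each coordinate, the boundaries of the $k+1$ grids are distinct and spaced $1/(k+1)$ apart. Each coordinate therefore lets at most one grid cut the box. There are only $k$ coordinates, so some grid does not cut it. This proves part 2.

By the random shift $\xi$, the probability in part 3 is at most $2\|B(x-x')\|_1/(\kappa\rho_j)$. By (5), this is at most $|x-x'|/\rho_j$. ∎

### A.2 The stretch

Fix $x$ and the shift index $s$. Let $Q$ be the cell of $x$ at level $j$, and let $N_j\supset Q$ be the set of data points within distance $\kappa\rho_j$ of $x$. On $N_j$ define
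$$\psi_j(x')=\big(|x-x'|/\kappa\rho_j\big)^{2\nu}\le1.$$
Averaged over the pivot, the edge from $x$ contributes to the stretch $\kappa^{2\nu}$ times the mean of $\psi_j$ over $Q$. Appending values equal to $1$ cannot lower this mean, so
$$\frac1{|Q|}\sum_{x'\in Q}\psi_j(x')\le\frac1{|N_j|}\sum_{x'\in N_j}\big(\psi_j(x')+1[x'\notin Q]\big).$$

Let $x'$ be the $i$-th closest data point to $x$. Whenever $x'\in N_j$ we have $|N_j|\ge i$. By Lemma A.1(3), the expected contribution of $x'$ to the right side, summed over levels, is at most
$$\frac1i\sum_{j:\ \kappa\rho_j\ge|x-x'|}\Big(\psi_j(x')+\min\Big\{1,\frac{|x-x'|}{\rho_j}\Big\}\Big)\le\frac{C\log\kappa}{i}.$$
Summing over $i$, $x$ and $s$ gives
$$\mathbb E\operatorname{st}(S)\le n+Cn(k+1)\kappa^{2\nu}\log\kappa\,\log n\le Cn\log^{3+3\nu}n.$$
By Markov's inequality, the best of the repetitions exceeds twice this bound with probability at most $1/(2n)$. We assume from now on that it does not. The rest of the proof holds for every such outcome.

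### A.3 Three norms

Write $y_Q$ for the mean of $y$ over $Q$, and define
$$V_j(y)=\sum_{Q\in\mathcal C_j}\sum_{x\in Q}(y(x)-y_Q)^2,\qquad\|y\|_\nu=\max\Big\{\|y\|_\infty,\ \max_{x\ne x'}\frac{|y(x)-y(x')|}{|x-x'|^\nu}\Big\}.$$
Then
$$\tfrac18\|y\|_\nu^2\ \le\ |y|^2+\sum_{j\ge1}\rho_j^{-2\nu}V_j(y)\ \le\ \|y\|_S^2\ \le\ \operatorname{st}(S)\,\|y\|_\nu^2.\tag{6}$$

The last inequality follows from the definition of stretch. The middle one holds because the mean of a cell minimizes the sum of squared deviations.

For the first, suppose $|x-x'|\le2$ and choose $j\ge1$ with $\rho_j/2<|x-x'|\le\rho_j$. Both points lie in $Q_j(x)$, so $(y(x)-y(x'))^2\le2V_j(y)$. More distant pairs, and $\|y\|_\infty$, are controlled by $|y|^2$.

### A.4 An approximate interpolant

Let $b\ge64$ be a constant to be chosen, and let $\vartheta\in[1,4]$. Put
$$\sigma^2=\vartheta b\log n,\qquad\tau_j=\rho_j/\sigma,\qquad\Lambda_j=\frac{5}{16\tau_j^2},\qquad K_\vartheta=\sum_{j\ge0}\Lambda_j^{-\nu}G_{\Lambda_j}.$$
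Then $\Lambda_j=4^j\Lambda_0$ and $\Lambda_0\ge1$. The matrix $K_\vartheta$ is positive definite because the points are distinct.

**Lemma A.2.** *Every $y\in\mathbb R^n$ can be written as $y=h+e$, with*
$$\|h\|_{K_\vartheta^{-1}}^2\le Ck\sigma^{2\nu}\|y\|_S^2,\qquad\|e\|_\nu\le C\kappa\sigma\,n^{1/4-b/32}\,\|y\|_\nu,$$
*where $C$ does not depend on $b$.*

*Proof.*

**Step 1: quadratic forms.** Let $\varphi_j(x)\in L^2(\mathbb R^{2d})$ be the square root of the density of
$$(u,u')=(x+\tau_jg,\ x+2\tau_jg'),$$
where $g,g'$ are independent standard Gaussian vectors. A Gaussian integral gives
$$\langle\varphi_j(x),\varphi_j(x')\rangle=e^{-\Lambda_j|x-x'|^2/2}.\tag{7}$$
Hence the operator $\sum_xz(x)\,\varphi_j(x)\otimes\varphi_j(x)$ has squared Hilbert–Schmidt norm $z^TG_{\Lambda_j}z$.

Suppose $h(x)=\sum_j\langle\varphi_j(x),H_j\varphi_j(x)\rangle$ for some operators $H_j$. By Cauchy–Schwarz,
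$$z^Th\le\sum_j\|H_j\|_{HS}\,(z^TG_{\Lambda_j}z)^{1/2}\le\Big(\sum_j\Lambda_j^\nu\|H_j\|_{HS}^2\Big)^{1/2}\|z\|_{K_\vartheta}$$
for every $z$. Therefore
$$\|h\|_{K_\vartheta^{-1}}^2\le\sum_j\Lambda_j^\nu\|H_j\|_{HS}^2.\tag{8}$$

**Step 2: telescoping.** Let $\pi(u)$ be the point of $X$ nearest to $u$, with ties broken by index. Fix $x\in X$. For another data point $x'$ to equal $\pi(x+\tau_jg)$, the component of $\tau_jg$ toward $x'$ must be at least $|x-x'|/2$. This has probability at most $\exp(-|x-x'|^2/8\tau_j^2)$. Thus, for $t\ge1$,
$$\Pr\big(|\pi(x+\tau_jg)-x|>t\rho_j\big)\le n^{1-bt^2/8}\le e^{-t^2}.\tag{9}$$

Let $a_j(u)$ be the mean of $y$ over the home cell $Q_j(\pi(u))$. Every point of that cell is within distance $\kappa\rho_j+|\pi(u)-x|$ of $x$. So (9) implies
$$\big(\mathbb E\,|a_j(x+\tau_jg)-y(x)|^4\big)^{1/4}\le C(\kappa\rho_j)^\nu\|y\|_\nu.\tag{10}$$

For $j\ge1$, let $D_j$ be the operator of multiplication by $a_j(u)-a_{j-1}(u')$. Since $2\tau_j=\tau_{j-1}$,
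$$\langle\varphi_j(x),D_j\varphi_j(x)\rangle=\mathbb E\,a_j(x+\tau_jg)-\mathbb E\,a_{j-1}(x+\tau_{j-1}g).$$
The function $a_0$ is the constant $y_X$, and the right side of (10) tends to zero as $j\to\infty$. Hence
$$y(x)=y_X+\sum_{j\ge1}\langle\varphi_j(x),D_j\varphi_j(x)\rangle.\tag{11}$$

**Step 3: reducing the rank.** Fix $j\ge1$. For $Q\in\mathcal C_j$ and $Q'\in\mathcal C_{j-1}$, let
$$\Omega_{QQ'}=\{(u,u'):\ Q_j(\pi(u))=Q,\ \ Q_{j-1}(\pi(u'))=Q'\}.$$
These sets partition $\mathbb R^{2d}$, and $D_j=\sum_{Q,Q'}(y_Q-y_{Q'})1_{\Omega_{QQ'}}$.

Let $\Pi_{QQ'}$ be the orthogonal projection onto the span of $\{1_{\Omega_{QQ'}}\varphi_j(x):x\in Q\cap Q'\}$, and set
$$H_j=\sum_{Q,Q'}(y_Q-y_{Q'})\,\Pi_{QQ'}.$$
These projections are mutually orthogonal and have rank at most $|Q\cap Q'|$. Therefore
$$\|H_j\|_{HS}^2\le\sum_{x\in X}\ \sum_{Q\ni x}\ \sum_{Q'\ni x}(y_Q-y_{Q'})^2\le2(k+1)\big(V_j(y)+V_{j-1}(y)\big).$$
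The second inequality uses $(y_Q-y_{Q'})^2\le2(y_Q-y(x))^2+2(y(x)-y_{Q'})^2$ and Lemma A.1(1).

Let $H_0$ be $y_X$ times the projection onto the span of $\varphi_0(X)$. It reproduces the constant $y_X$ on $X$, and $\|H_0\|_{HS}^2\le ny_X^2\le|y|^2$.

Define $h$ from these operators as in Step 1. We have $\Lambda_j^\nu\le\sigma^{2\nu}\rho_j^{-2\nu}$ and $V_0(y)\le|y|^2$. So (8) and (6) give the first claim of the lemma.

**Step 4: the error.** By (11), $e=y-h=\sum_{j\ge1}e_j$, where
$$e_j(x)=\langle\varphi_j(x),E_j\varphi_j(x)\rangle,\qquad E_j=D_j-H_j.$$
The operators $1_{\Omega_{QQ'}}-\Pi_{QQ'}$ are mutually orthogonal projections. Each annihilates $\varphi_j(x)$ when $x\in Q\cap Q'$. Hence
$$\|E_j\varphi_j(x)\|^2\le\sum_{Q,Q':\ x\notin Q\cap Q'}(y_Q-y_{Q'})^2\,\|1_{\Omega_{QQ'}}\varphi_j(x)\|^2=\mathbb E\big[(a_j(u)-a_{j-1}(u'))^2\,1_{\mathcal B}\big].$$
Here $(u,u')$ is distributed as in Step 1, and $\mathcal B$ is the event $x\notin Q_j(\pi(u))\cap Q_{j-1}(\pi(u'))$.

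By Lemma A.1(2), $\mathcal B$ forces $|\pi(u)-x|>\rho_j$ or $|\pi(u')-x|>\rho_{j-1}$. By (9), $\Pr(\mathcal B)\le2n^{1-b/8}$. Cauchy–Schwarz and (10) now give
$$\|E_j\varphi_j(x)\|\le\zeta\rho_j^\nu\quad\text{for all }x\in X,\qquad\zeta=C\kappa\,n^{1/4-b/32}\|y\|_\nu.$$
In particular $\|e\|_\infty\le C\zeta$.

Since $E_j$ is self-adjoint,
$$e_j(x)-e_j(x')=\big\langle\varphi_j(x)-\varphi_j(x'),\ E_j(\varphi_j(x)+\varphi_j(x'))\big\rangle.$$
By (7), $\|\varphi_j(x)-\varphi_j(x')\|\le\min\{2,\sigma|x-x'|/\rho_j\}$. Therefore
$$|e(x)-e(x')|\le2\zeta\sum_j\rho_j^\nu\min\Big\{2,\frac{\sigma|x-x'|}{\rho_j}\Big\}\le C\zeta\,(\sigma|x-x'|)^\nu.$$
The last sum splits at $\rho_j\approx\sigma|x-x'|$ into two geometric series, which converge because $0<\nu<1$. This proves the second claim. ∎

### A.5 Completing the proof

Choose $b=b(\nu)$ so large that, for all $n\ge3$,
$$\sqrt{8\operatorname{st}(S)}\cdot C\kappa\sigma\,n^{1/4-b/32}\le\tfrac12.$$
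This is possible by Section A.2. Then (6) and Lemma A.2 give $\|e\|_S\le\|y\|_S/2$.

Let $M=\sup_{y\ne0}\|y\|_{K_\vartheta^{-1}}/\|y\|_S$, which is finite. The decomposition $y=h+e$ gives $M\le(Ck\sigma^{2\nu})^{1/2}+M/2$. Hence $M^2\le C\log^{1+\nu}n$, that is,
$$K_\vartheta\succeq\frac{S^{-1}}{C\log^{1+\nu}n}\qquad\text{for every }\vartheta\in[1,4].$$
As $\vartheta$ runs over $[1,4)$, the numbers $\Lambda_j$ sweep out disjoint subintervals of $[1,\infty)$. So, by (R2),
$$AK\succeq\int_1^\infty\lambda^{-1-\nu}G_\lambda\,d\lambda\succeq\int_1^4K_\vartheta\,\frac{d\vartheta}{\vartheta}\succeq\frac{S^{-1}}{C\log^{1+\nu}n}.$$
Inverting proves Theorem 3.4. ∎

We record two consequences. By (6), every $(\nu,A)$-rough $K$ satisfies
$$y^TK^{-1}y\le CA\,n\log^{4+4\nu}n\cdot\|y\|_\nu^2.\tag{12}$$
Since $\|y\|_\nu\le2\Phi^\nu|y|$, it follows that
$$\lambda_{\min}(K)\ge A^{-1}(n\Phi)^{-C}.\tag{13}$$

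## B Rough Kernels and Their Spectrum

**Proof of Lemma 3.2.** Up to a constant factor, the Matérn kernel equals
$$\int_0^\infty\lambda^{-1-\nu}e^{-1/(4\lambda)}e^{-\lambda|x-x'|^2}\,d\lambda.\tag{14}$$
This gives (R2). It also gives (R1), because $\int_0^\infty\lambda^{-1-\nu}(1-e^{-\lambda s^2})\,d\lambda=Cs^{2\nu}$.

For the neural kernels, note that $\Sigma_l(t)\ge t$, that $\kappa_0$ is increasing, and that $1-\kappa_0(t)\le|x-x'|/2$. Every factor in (1) thus lies in $[-1,1]$ and is within $C|x-x'|$ of $1$. This gives (R1) for $\Theta_L$, and likewise for $(1+t)\kappa_0(t)$.

For (R2) it suffices to compare Taylor coefficients, since each $t^q$ is a positive semidefinite kernel. On the sphere, $e^{-\lambda|x-x'|^2}=e^{2\lambda(t-1)}$. The coefficient of $t^q$ on the right of (R2) is therefore
$$\int_1^\infty\lambda^{-3/2}e^{-2\lambda}\frac{(2\lambda)^q}{q!}\,d\lambda\le C(q+1)^{-3/2}.$$

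All coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative. Those of $\kappa_0=\frac12+\frac1\pi\arcsin$ are at least $c(q+1)^{-3/2}$ for $q=0$ and for odd $q$. Hence those of $(1+t)\kappa_0(t)$ are at least $c(q+1)^{-3/2}$ for all $q$.

For $L\ge2$, the product $\prod_{l'=2}^L\kappa_0(\Sigma_{l'-1}(t))$ has positive constant and linear coefficients. So the first term of (1) dominates $c\,t(1+t)\kappa_0(t)$ coefficientwise, which handles $q\ge1$. Finally, $\Theta_L(0)>0$ handles $q=0$. ∎

**Proof of Theorem 3.5.** Write $K$ as the Gram matrix of vectors $\phi_x$, for $x\in X$. Let $\Delta(x,Z)$ be the squared distance from $\phi_x$ to the span of $\{\phi_z:z\in Z\}$.

By (R1), $\Delta(x,Z)\le A\operatorname{dist}(x,Z)^{2\nu}$. If $|Z|=q$, the Eckart–Young theorem gives $\sum_{i>q}\lambda_i\le\sum_x\Delta(x,Z)$. This proves the upper bound.

Guruswami & Sinop (2012) show that for $q\le s\le n$ some set $Z$ of $s$ points satisfies
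$$\sum_x\Delta(x,Z)\le\frac{s+1}{s-q+1}\sum_{i>q}\lambda_i.$$
Take $s=2q$. It remains to show, for $x\notin Z$ and $\rho=\operatorname{dist}(x,Z)$, that
$$\Delta(x,Z)\ge\frac{\rho^{2\nu}}{CA\log^\nu s}.\tag{15}$$

Restrict all matrices to $Z\cup\{x\}$, on which $K$ is still rough. By the Schur complement formula, $1/\Delta(x,Z)=\|\mathbf e_x\|_{K^{-1}}^2$. Put
$$\Lambda=\frac{32\log s}{\rho^2}\ge1,\qquad\bar G=\frac1\Lambda\int_\Lambda^{2\Lambda}G_\lambda\,d\lambda,\qquad h=\bar G\mathbf e_x.$$
By (R2), $4A\Lambda^\nu K\succeq\bar G$. Hence $\|h\|_{K^{-1}}^2\le4A\Lambda^\nu$.

The vector $e=h-\mathbf e_x$ vanishes at $x$ and lies in $[0,s^{-32}]$ on $Z$. For $\lambda\ge\Lambda$, the function $t\mapsto e^{-\lambda t^2}$ is $(2s^{-16}/\rho)$-Lipschitz on $[\rho,\infty)$. Together these give $\|e\|_\nu\le4s^{-16}\rho^{-\nu}$.

Applying (12) to these $s+1$ points yields $\|e\|_{K^{-1}}^2\le CA\rho^{-2\nu}$. The triangle inequality gives (15). ∎

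## C Convergence of the Networks

We use Theorem 3.1 of Arora et al. (2019). For unit vectors $x,x'$, small $\beta>0$ and $m\ge C\beta^{-4}\log(2/\delta)$, it gives, with probability at least $1-\delta$,
$$\big|\langle\nabla F(x,w_0),\nabla F(x',w_0)\rangle-\Theta_L(\langle x,x'\rangle)\big|\le\beta.\tag{16}$$

We also need a standard stability estimate, which we prove for completeness. Gradients are computed by backpropagation with $\operatorname{ReLU}'(0)=0$. Along a segment in parameter space the network is piecewise polynomial, so these gradients integrate to its increments.

**Lemma C.1.** *Fix a unit vector $x$ and let $\omega=R/\sqrt m\le1$. With probability at least $1-\delta-Ce^{-cm}$,*
$$\sup_{|w-w_0|\le R}|\nabla F(x,w)-\nabla F(x,w_0)|\le C\delta^{-1/2}\omega^{1/6}.$$

*Proof.* Let $s_l=W_lh_{l-1}$, and let $D_l$ be the diagonal matrix of the indicators $1[s_{l,i}>0]$. The gradient in $W_l$ is $b_lh_{l-1}^T$, where
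$$b_{L+1}=1,\qquad p_l=W_{l+1}^Tb_{l+1},\qquad b_l=\sqrt{2/m}\,D_lp_l.$$
Unprimed quantities are evaluated at $w_0$ and primed ones at $w$.

Let $\mathcal E$ be the event that $\|W_l\|\le3\sqrt m$ for $l\ge2$ and $1/2\le|h_l|\le2$ for all $l$. It has probability at least $1-Ce^{-cm}$. On $\mathcal E$, induction over layers gives
$$|h_l'-h_l|\le C\omega,\qquad|s_l'-s_l|\le C\omega\sqrt m,\qquad|b_l|,|b_l'|\le C.$$

An entry of $D_l$ can change only if $|s_{l,i}|\le\omega^{2/3}$ or $|s'_{l,i}-s_{l,i}|>\omega^{2/3}$. So, uniformly in $w$, the number of changed entries is at most
$$N_l=\#\{i:|s_{l,i}|\le\omega^{2/3}\}+C\omega^{2/3}m.$$
Given $h_{l-1}$, the coordinates of $s_l$ are Gaussian, so $\mathbb E[N_l1_{\mathcal E}]\le C\omega^{2/3}m$. By Hölder's inequality,
$$|b_l'-b_l|\le C\big(\omega+|b_{l+1}'-b_{l+1}|\big)+\sqrt{2/m}\,N_l^{1/4}\|p_l\|_4.\tag{17}$$

We claim that $\mathbb E[\|p_l\|_4^4\,1_{\mathcal E}]\le Cm$. For $l=L$, the vector $p_L$ is standard Gaussian. For $l<L$, condition on $h_l$, $s_{l+1}$ and the later layers, which determine $b_{l+1}$.

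The component of $p_l$ orthogonal to $h_l$ is then a centered Gaussian with covariance at most $|b_{l+1}|^2I$. The parallel component is $h_l\langle s_{l+1},b_{l+1}\rangle/|h_l|^2$, whose $i$-th coordinate is at most $C|s_{l,i}|$ in absolute value on $\mathcal E$. Both have coordinates with bounded fourth moments on $\mathcal E$, which proves the claim.

By Cauchy–Schwarz, the square of the last term in (17) has expectation at most $C\omega^{1/3}$ on $\mathcal E$. Markov's inequality and induction over layers finish the proof. ∎

**Proof of Theorem 4.2.** Write $\mathrm{poly}$ for any quantity bounded by $(n\Phi/\epsilon\delta)^C$.

Run the kernel iteration $z_t$ of Lemma 4.1 with the same random terms as (3). By Theorem 3.4, $AP\operatorname{st}(S)\le Cn\log^6n$. By (13) and the monotonicity in Lemma 4.1, $|z_t|\le\mathrm{poly}$ for all $t$.

Markov's inequality gives $\sqrt{L+1}\,\|z_T-z^*\|_K\le\epsilon/2$ with probability at least $1-\delta/2$. Since $\Theta_L(1)=L+1$, the kernel predictor with coefficients $z_T$ is then within $\epsilon/2$ of $\hat f$ on the whole sphere.

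Let $\mathbf J=\nabla_wf(X,w_0)$, and fix $R=\mathrm{poly}$ large enough that $|\mathbf J^Tz_t|\le R-1$ whenever (16) holds with $\beta\le1$. By a union bound, with probability at least $1-\delta/2$, both (16) and the bound of Lemma C.1 hold at all of $x_0,\dots,x_n$, with a common error $\beta\le\mathrm{poly}\cdot m^{-1/12}$.

Put $\Delta_t=w_t-w_0-\mathbf J^Tz_t$. As long as $|\Delta_t|\le1$,
$$r_t=(Kz_t-y)+\mathbf J\Delta_t+O(\mathrm{poly}\cdot\beta),\qquad\nabla_wf(X,w_t)=\mathbf J+O(\mathrm{poly}\cdot\beta).$$
Subtracting the two iterations, and using $1/\ell_e\le\Phi$, we obtain
$$\Delta_{t+1}=\Big(I-\frac{\mathbf J^Tv_ev_e^T\mathbf J}{A\ell_e}\Big)\Delta_t+O(\mathrm{poly}\cdot\beta).$$
The matrix in parentheses has norm at most $1$, because $|\mathbf J^Tv_e|^2\le A\ell_e+4\beta\le2A\ell_e$.

By induction, $|\Delta_t|\le T\cdot\mathrm{poly}\cdot\beta\le1$ for all $t\le T$, once $m$ is a large enough polynomial. At each $x_i$ the network then differs from the kernel predictor by $\mathrm{poly}\cdot\beta\le\epsilon/2$. ∎

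**Proof of Theorem 4.3.** Let $K$ be the matrix of $(1+t)\kappa_0(t)$, so that $K^{-1}\preceq PS$ with $P=C\log^{3/2}n$. The tangent kernel matrix at initialization is $\alpha^2K_m$, where $K_m=\frac1m\sum_pK^{(p)}$ and
$$K^{(p)}_{ij}=2\,(1+\langle x_i,x_j\rangle)\,1[\langle u_p^0,x_i\rangle>0]\,1[\langle u_p^0,x_j\rangle>0].$$
The matrices $K^{(p)}$ are i.i.d. and positive semidefinite, with mean $K$.

For a vertex, or for an edge separated by the hyperplane of neuron $p$, we have $v_e^TK^{(p)}v_e\le4$. For any other edge, this quantity is at most $2|x_i-x_j|^2\le4\ell_e$. Hence
$$\|K^{-1/2}K^{(p)}K^{-1/2}\|\le\operatorname{tr}(K^{-1}K^{(p)})\le P\operatorname{tr}(SK^{(p)})\le4P\big(\operatorname{st}(S)+\operatorname{cut}(S)\big).$$

By the matrix Chernoff inequality, the assumed width gives $K/2\preceq K_m\preceq2K$ with probability at least $1-\delta/3$. Lemma 4.1 then applies to $K_m$ with constants $2A$ and $2P$. So, with probability at least $1-\delta/3$, the linearized network fits every label within $\epsilon$ after $T$ steps. Its parameters satisfy $\alpha|w_t-w_0|\le(n\Phi)^C$ throughout.

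With probability at least $1-\delta/3$, every $|\langle u_p^0,x_i\rangle|$ is at least $\delta/(3nm)$. For the assumed $\alpha$, no preactivation on the training set can then change sign. By induction on $t$, the network follows its linearization exactly. This proves the first statement.

Now let the inputs be uniform, with $d\ge3$. Two inputs are within distance $s$ with probability at most $Cs^2$. So $\Phi\le Cn$ with probability at least $0.95$.

A slab $\{x:|\langle u,x\rangle|\le s\}$ with $|u|=1$ has measure at most $C\sqrt d\,s$, and slabs have VC dimension $O(d)$. By the relative Vapnik–Chervonenkis inequality, with probability at least $0.95$ every such slab contains at most $C(n\sqrt d\,s+d\log n)$ inputs.

If a hyperplane separates an edge of level $j$, the non-pivot endpoint lies within distance $\kappa\rho_j$ of it. Each point is the non-pivot endpoint of at most $k+1$ edges per level. Therefore
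$$\operatorname{cut}(S)\le C(k+1)\sum_{j\le J}\frac{n\sqrt d\,\kappa\rho_j+d\log n}{\rho_j}=\tilde O(n\sqrt d+d\Phi)=\tilde O(nd).\qquad∎$$

## D Proof of Theorem 4.4

**The case $\gamma=0$.** Run the iteration of Lemma 4.1. Each step reads at most two rows of $K$, and $\tilde O(n)$ steps suffice. By (13), the condition number of $K$ is polynomial in $n\Phi$, so passing from the $K$-norm to the Euclidean norm costs only a logarithm. For the same reason, a small residual certifies the answer. If that check fails, we restart.

**Ridge.** For $0<\gamma\le1$, put $s=\gamma^{1/(2\nu)}$ and lift the points to $\tilde x_i=(x_i,s\mathbf e_i)\in\mathbb R^{d+n}$. For $i\ne j$,
$$|\tilde x_i-\tilde x_j|^2=|x_i-x_j|^2+2s^2\le6.$$
So $K+\gamma I$ satisfies (R1) on the lifted points, with constant $A+2$.

The lifted Gaussian matrices are $\tilde G_\lambda=e^{-2\lambda s^2}G_\lambda+(1-e^{-2\lambda s^2})I$. Hence
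$$\int_1^\infty\lambda^{-1-\nu}\tilde G_\lambda\,d\lambda\preceq AK+C\gamma I,$$
which is (R2). Each lifted point has at most $d+1$ nonzero coordinates, so the cost of Algorithm 1 is unchanged.

For $\gamma>1$, apply Lemma 4.1 to $(K+\gamma I)/\gamma$ with $S=I$ and $P=1$.

**Powers.** Integer powers reduce to repeated products or solves. For $0<\theta<1$,
$$K^{-\theta}=\frac{\sin\pi\theta}{\pi}\int_0^\infty\gamma^{-\theta}(K+\gamma I)^{-1}\,d\gamma.$$
The trapezoidal rule in $\log\gamma$ with $N$ suitably spaced nodes approximates $\lambda^{-\theta}$ uniformly on $[1,\infty)$, with error $O(e^{-c_\theta\sqrt N})$ (Bonito & Pasciak, 2015). After rescaling $K$ using (13), $\tilde O(1)$ ridge solves suffice.

**Fixed dimension.** We use the decomposition behind the fast multipole method (Greengard & Rokhlin, 1987). Enclose $X$ in a cube and subdivide it dyadically. Assign each pair of distinct points to the unique pair of equal-sized, non-adjacent cubes that contain them and whose parents are adjacent. Each point takes part in $O(\log 2\Phi)$ pairs of cubes.

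By (14), the kernel is analytic and bounded wherever the complexified squared distance has positive real part. This region contains a neighborhood of each such pair of cubes, of size proportional to their side. Tensor Chebyshev interpolation of degree $O(\log(1/\epsilon'))$ therefore has error at most $\epsilon'$ on each pair.

Keeping the diagonal exact, we obtain a symmetric matrix $\tilde K=UV^T$ with entrywise error at most $\epsilon'$. Every row of $U$ and of $V$ has $O(\log(2\Phi)\log^d(1/\epsilon'))$ nonzero entries, and both factors can be computed in $\tilde O(n)$ operations.

By (13), taking $\epsilon'=\epsilon/(n\Phi)^C$ makes $\tilde K$ a $(\nu,2A)$-rough matrix and changes the solutions by a relative amount $O(\epsilon)$. Run the algorithms above on $\tilde K$ while maintaining the vector $V^Tz_t$. Each step reads and updates at most two rows of the factors, and so costs $\tilde O(1)$ operations. The total is $\tilde O(n)$. ∎
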